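# A short convergence proof for simple hybrid methods for nonlinear least squares problems

Claude

*Autonomous unpublished manuscript*

**Abstract:**

We give a short, self-contained proof of the convergence theorem of Lukšan, Matonoha and Vlček for the trust region method that switches between Gauss–Newton matrices and Broyden class updates. Global convergence is proved under their assumptions. For iterates tending to a nondegenerate minimizer, with asymptotically exact quasi-Newton steps, the Q-superlinear rate follows from one monotone quantity, and no linear or local convergence theorem is needed. The rate requires four conditions that the original proof uses but its statement omits: the Hessian matrix is Lipschitz at the minimizer, and the updates are eventually unscaled, never skipped and applied to positive definite matrices. Counterexamples show that none of the four can be deleted. The same argument covers the sparse simple hybrid method, where the rate is obtained along the accepted steps, and for the whole sequence if the inverse matrices are bounded.

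## 1 Introduction

Let $f$ map a subset of $R^n$ into $R^m$, let $J$ be its Jacobian matrix, and let

$$F(x)=\tfrac12 f^T(x)f(x).$$

The gradient and the Hessian matrix of $F$ are

$$g(x)=J^T(x)f(x),\qquad G(x)=J^T(x)J(x)+\sum_{k=1}^m f_k(x)\nabla^2 f_k(x). \tag{1}$$

The methods below generate points $x_i$, $i\in N$, with $F_{i+1}\le F_i$. Subscripts $i$ and $*$ denote values at $x_i$ and $x_*$, and

$$s_i=x_{i+1}-x_i,\qquad y_i=g_{i+1}-g_i,\qquad e_i=x_i-x_*.$$

A method stops at a stationary point, so we suppose that $g_i\neq0$ for all $i$. Assumptions and index sets keep the labels they have in [12].

**Assumption A1** The level set $\{x:F(x)\le F_1\}$ lies in a bounded open set $\mathcal D$, and $f$ is twice continuously differentiable on the closure of $\mathcal D$.

**Assumption A3** The function $F$ is twice continuously differentiable near its local minimizer $x_*$, and $G_*$ is positive definite.

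**Assumption A4′** $\|G(x)-G_*\|=O(\|x-x_*\|)$ as $x\to x_*$.

**Remark 1.** Under A1 the level set is compact. Hence there are $\eta>0$ and $\overline G$ such that every point within distance $\eta$ of an iterate lies in $\mathcal D$, and $\|G(x)\|\le\overline G$ on $\mathcal D$. If $x_i\to x_*$ and A3 holds, then $F_i-F_*$, $\|e_i\|^2$ and $\|g_i\|^2$ are of the same order. Since $F_{i+1}\le F_i$, both $e_{i+1}$ and $s_i$ are $O(\|e_i\|)$. With A4′ this gives

$$y_i=\tilde G_is_i,\qquad \tilde G_i=\int_0^1G(x_i+ts_i)\,dt=G_*+O(\|g_i\|). \tag{2}$$

Our subject is the central convergence result of the report [12], its Theorem 11. It asserts that the simple hybrid method is globally convergent, meaning $\liminf\|g_i\|=0$, and that its rate is Q-superlinear. The proof in [12] quotes a theorem of Powell [14] and Frobenius norm estimates for the Broyden class (see [9]), and then passes through theorems on linear and local convergence. Analyses based on the trace and the determinant [2], [3], [4], [15] also need linear convergence, or summable errors, before they can control the matrices $B_i$. This order is awkward for trust region methods, because the usual proof of linear convergence requires a bound on $B_i$.

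We avoid that stage. One update increases a suitable measure $\psi_i$ of the matrix $B_i$ by at most $O(\|g_i\|^2)$, while the same step lowers $F$ by at least a multiple of $\|g_i\|^2/\psi_i$. Therefore $\psi_i\exp(CF_i)$ is eventually nonincreasing for some constant $C$. This bounds the matrices and gives the Dennis–Moré condition at the same time.

Sections 2–4 contain the complete proof, and the result is Theorem 4. No convergence theorem is quoted. The rate assertion of [12, Theorem 11] is false as printed, so Theorem 4 states explicitly the four conditions on which the proof in [12] relies. Section 5 treats the sparse counterpart [12, Theorem 21], and Section 6 contains the counterexamples.

## 2 Trust region methods

For a symmetric matrix $B_i$ and a trial step $d_i$ we write

$$Q_i=g_i^Td_i+\tfrac12d_i^TB_id_i,\qquad \rho_i=\frac{F(x_i+d_i)-F_i}{Q_i},\qquad \omega_i=\frac{B_id_i+g_i}{\|g_i\|}.$$

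**Definition 1.** Let $0\le\overline\omega<1$, $0<\underline\sigma\le1$, $0<\underline\rho<1$, $0<\underline\beta\le\overline\beta<1$ and $\Delta_1>0$. A trust region method obeys the following rules.

**(T1)** The step satisfies $\|d_i\|\le\Delta_i$, with $\|\omega_i\|\le\overline\omega$ if $\|d_i\|<\Delta_i$, and

$$-Q_i\ge\frac{\underline\sigma}{2}\|g_i\|\min\Big(\Delta_i,\frac{\|g_i\|}{\|B_i\|}\Big). \tag{3}$$

**(T2)** If $i\in N_2=\{i:\rho_i\ge\underline\rho\}$, the step is accepted and $x_{i+1}=x_i+d_i$. Otherwise it is rejected and $x_{i+1}=x_i$.

**(T3)** If $i\in N_2$, then $\Delta_{i+1}\ge\|d_i\|$. Otherwise $\underline\beta\|d_i\|\le\Delta_{i+1}\le\overline\beta\|d_i\|$.

The radius rule of [12] is a special case of (T3). As in [12], the hypothesis $\omega_i\to0$ refers to all trial steps.

The first theorem is essentially known. The lower bound on the radius is Powell's [13], [14], and matrix growth measured by the number of accepted steps is studied in [7], [10].

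**Theorem 1.** (Global convergence) *Let A1 and (T1)–(T3) hold. Suppose that $\|B_i\|\le M_i=(1+n_i)M$, where $M$ is a constant and $n_i$ is the number of steps accepted before iteration $i$. Then $\liminf\|g_i\|=0$. In particular, $N_2$ is infinite.*

**Proof** Suppose that $\|g_i\|\ge\varepsilon>0$ for all $i$. We may take $M\ge\max(1,\overline G)$. Fix

$$0<\mu<\min\big(\eta,\ (1-\overline\omega)\varepsilon,\ (1-\underline\rho)\underline\sigma\varepsilon/2\big).$$

(a) Let $M_i\|d_i\|\le\mu$. Then $\|\omega_i\|\ge1-\mu/\varepsilon>\overline\omega$, so $\|d_i\|=\Delta_i$, and (3) gives $-Q_i\ge\underline\sigma\varepsilon\|d_i\|/2$. By Taylor's formula,

$$F(x_i+d_i)-F_i-Q_i\le M_i\|d_i\|^2\le\mu\|d_i\|\le(1-\underline\rho)|Q_i|.$$

So the step is accepted and $\Delta_{i+1}\ge\Delta_i$. If instead $M_i\|d_i\|>\mu$, then $M_i\Delta_{i+1}\ge\underline\beta\mu$ by (T3). Since $M_i$ is nondecreasing, induction gives

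$$M_i\Delta_i\ge\nu,\qquad M_i\Delta_{i+1}\ge\nu,\qquad\text{where }\nu=\min(M_1\Delta_1,\underline\beta\mu)<\varepsilon. \tag{4}$$

(b) By (3) and (4), an accepted step lowers $F$ by at least $\underline\rho\,\underline\sigma\varepsilon\nu/(2M_i)$. As $F\ge0$, we get

$$\sum_{i\in N_2}1/M_i<\infty. \tag{5}$$

The $j$-th term of this sum is $1/(jM)$, so $N_2$ is finite. But then $M_i$ is bounded and $\Delta_i\to0$ by (T3), contrary to (4). □

The next theorem replaces the theorems on linear and local convergence.

**Theorem 2.** (Boundedness) *Let (T1)–(T3) hold and $\omega_i\to0$. Suppose that for large $i$ there are numbers $\psi_i>0$ and $\chi_i\ge0$ such that $\|B_i\|=O(\psi_i)$ and*

$$\psi_{i+1}+\chi_i\le\psi_i+O(\|g_i\|^2)\quad\text{if } i\in N_2, \tag{6}$$

*while $\psi_{i+1}=\psi_i$ and $\chi_i=0$ if $i\notin N_2$. Then $\psi_i$ is bounded and $\chi_i\to0$.*

**Proof** For large $i$ we have $\|\omega_i\|\le1/2$, so $\|B_i\|\Delta_i\ge\|B_id_i\|\ge\|g_i\|/2$. By (3), an accepted step then satisfies

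$$F_i-F_{i+1}\ge\frac{\underline\rho\,\underline\sigma\,\|g_i\|^2}{4\|B_i\|}.$$

Thus the last term of (6) is at most $C\psi_i(F_i-F_{i+1})$ for a constant $C>0$. Since $1+t\le\exp(t)$, we obtain $\psi_{i+1}+\chi_i\le\psi_i\exp(C(F_i-F_{i+1}))$ for all large $i$. Multiplication by $\exp(CF_{i+1})\ge1$ gives

$$\psi_{i+1}\exp(CF_{i+1})+\chi_i\le\psi_i\exp(CF_i).$$

Hence $\psi_i$ is bounded and $\sum\chi_i<\infty$. □

**Remark 2.** This argument is related to Powell's proof in [13] that the steps are summable when $\|B_i\|$ grows no faster than the path length. A decreasing combination of a matrix measure and a measure of progress also occurs in [16], for a variant of the BFGS method whose linear rate is already available.

Part (a) of the following theorem is the argument of Dennis and Moré [5].

**Theorem 3.** (Superlinear convergence) *Let (T1)–(T3) hold, let $x_i\to x_*$ with A3, and let $\omega_i\to0$. Suppose that*

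$$(B_i-G_*)d_i=o(\|d_i\|) \tag{7}$$

*along an infinite set $N'\subset N_2$.*

*(a) Then $e_{i+1}=o(\|e_i\|)$ along $N'$.*

*(b) Suppose also that $N'=N_2$, that $B_{i+1}=B_i$ for $i\notin N_2$, and that the inverses $B_i^{-1}$ exist and are bounded for large $i$. Then only finitely many steps are rejected, and $x_i\to x_*$ Q-superlinearly.*

**Proof** (a) For $i\in N'$ we have $d_i=s_i=O(\|e_i\|)$, so

$$G_*e_{i+1}=(G_*e_i-g_i)+\|g_i\|\omega_i+(G_*-B_i)d_i=o(\|e_i\|).$$

(b) If infinitely many steps are rejected, there are infinitely many $i\in N_2$ with $i-1\notin N_2$. For these indices $g_{i-1}=g_i$ and $B_{i-1}=B_i$, and $\|d_i\|/\|e_i\|\to1$ by (a). Hence

$$d_{i-1}-d_i=\|g_i\|B_i^{-1}(\omega_{i-1}-\omega_i)=o(\|d_i\|).$$

This contradicts $\|d_i\|\le\Delta_i\le\overline\beta\|d_{i-1}\|$. □

## 3 Variable metric methods

Fix $K>0$. Let $B$ be positive semidefinite, $b=y^Ts>0$ and $c=s^TBs$. The updates admitted in [12] are

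$$B_+=\frac1\gamma\Big(B-\frac{Bs(Bs)^T}{c}+\gamma\frac{yy^T}{b}+\frac\beta c\Big(\frac cb\,y-Bs\Big)\Big(\frac cb\,y-Bs\Big)^T\Big), \tag{8}$$

where $\gamma\ge1$ and $0\le\beta\le Kb/(Kb+c)$. If $c=0$, one sets $B_+=B/\gamma+yy^T/b$.

For $c>0$ write $\beta=\kappa b/(\kappa b+c)$ with $0\le\kappa\le K$, and put $u=Bs+\kappa y$. Then (8) takes a form equivalent to [12, (63)]:

$$B_+=\frac1\gamma\Big(B+(\gamma+\kappa)\frac{yy^T}{b}-\frac{uu^T}{c+\kappa b}\Big). \tag{9}$$

Indeed, in both brackets the coefficients of $Bs(Bs)^T$, of $Bsy^T+y(Bs)^T$ and of $yy^T$ are $-(1-\beta)/c$, $-\beta/b$ and $\gamma/b+\beta c/b^2$.

The matrix $B-Bs(Bs)^T/c$ is positive semidefinite by the Cauchy–Schwarz inequality, so (8) shows that $B_+$ is positive semidefinite. From (9),

$$\operatorname{Tr}B_+\le\operatorname{Tr}B+(1+K)\|y\|^2/b. \tag{10}$$

Both facts are also clear for $c=0$.

For the rate we use the function of Byrd and Nocedal [4], together with a scalar function:

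$$\psi(B)=\operatorname{Tr}B-\log\det B,\qquad \varphi(t)=t-1-\log t\ge0.$$

For positive definite $B$, the value $\psi(B)$ is the sum of $\lambda-\log\lambda$ over the eigenvalues. Hence $\|B\|\le2\psi(B)$ and $\|B^{-1}\|\le\exp\psi(B)$. The BFGS case $\kappa=0$ of the next lemma appears as an identity in [2].

**Lemma 1.** *Let $B$ be positive definite, $\gamma=1$, $\|s\|=1$ and $P=I-ss^T$. Then $B_+$ is positive definite and*

$$\psi(B_+)+\chi\le\psi(B)+\varphi(b)+(1+K)\frac{\|Py\|^2}{b},\qquad\text{where }\ \chi=\varphi(c)+\frac{\|Pu\|^2}{c+\kappa b}. \tag{11}$$

**Proof** We have $\|y\|^2=b^2+\|Py\|^2$ and $\|u\|^2=(c+\kappa b)^2+\|Pu\|^2$. So (9) gives

$$\operatorname{Tr}B_+-\operatorname{Tr}B=b-c+(1+\kappa)\frac{\|Py\|^2}{b}-\frac{\|Pu\|^2}{c+\kappa b}.$$

For $\beta=0$, the identity $\det(I+UV^T)=\det(I+V^TU)$ with $U=[-s/c,\ B^{-1}y/b]$ and $V=[Bs,\ y]$ gives

$$\det(B^{-1}B_+)=\det\begin{bmatrix}0&1\\-b/c&1+y^TB^{-1}y/b\end{bmatrix}=\frac bc.$$

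A positive $\beta$ adds a positive semidefinite term to (8). Thus $B_+$ is positive definite and $\log\det B_+-\log\det B\ge\log b-\log c$. Subtracting this from the trace identity yields (11). □

## 4 Simple hybrid methods with Hessian approximations

Hybrids of the Gauss–Newton and BFGS methods go back to [1], and the switch based on the relative decrease of $F$ to [8]. For $\underline c>0$ and $0<\underline\vartheta<1$ put

$$N_3=\{i:y_i^Ts_i\ge\underline c\|y_i\|^2>0\},\qquad N_5=\{i:F_i-F_{i+1}\ge\underline\vartheta F_i\}.$$

Both sets are contained in $N_2$.

**Description 1.** (Simple hybrid method [12]) Use (T1)–(T3) with $B_1=J_1^TJ_1$ and

$$B_{i+1}=\begin{cases}J_{i+1}^TJ_{i+1}&\text{if } i\in N_5\ \text{(a restart)},\\ \text{update (8) of } B_i \text{ with } s_i,y_i,\beta_i,\gamma_i&\text{if } i\in N_3\setminus N_5,\\ B_i&\text{otherwise.}\end{cases}$$

**Assumption A5** For all large $i\in N_2\setminus N_5$, the matrix $B_i$ is positive definite, $\gamma_i=1$ and $i\in N_3$.

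**Remark 3.** Assumptions A4′ and A5 make up the four conditions mentioned in Section 1. The proof of [12, Theorem 11] appeals to Theorem 7 of that report, whose hypotheses include positive definiteness and $\gamma_i=1$. That theorem rests on [12, Lemma 1], which tacitly uses (2) and an update at every accepted step.

Positive definiteness holds if $J$ has full column rank at $x_1$ and at the restart points. The condition $i\in N_3$ holds for large $i\in N_2$ if $\underline c\|G_*\|<1$, because $\|y_i\|^2\le\|\tilde G_i\|\,y_i^Ts_i$ near $x_*$.

**Theorem 4.** *Under A1, the method of Description 1 satisfies $\liminf\|g_i\|=0$. Suppose further that $x_i\to x_*$ with A3 and that $\omega_i\to0$. If $N_5$ is finite, assume also A4′ and A5. Then only finitely many steps are rejected, and $x_i\to x_*$ Q-superlinearly.*

**Proof** (a) All the matrices $B_i$ are positive semidefinite, so $\|B_i\|\le\operatorname{Tr}B_i$. The traces of $J_i^TJ_i$ are bounded by A1. An update adds at most $(1+K)/\underline c$ to the trace by (10), and a rejected step adds nothing. Theorem 1 now gives $\liminf\|g_i\|=0$ and shows that $N_2$ is infinite.

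(b) Let $N_5$ be infinite. As in [12], we show that one late restart causes the next. We have $F_i\to0$, so $J_i^TJ_i\to G_*$ by (1). Let $N'$ be the infinite set of accepted indices whose preceding accepted index lies in $N_5$. For $i\in N'$ we have $B_i=J_i^TJ_i$, so (7) holds along $N'$. Theorem 3(a) gives

$$F_{i+1}/F_i=O(\|e_{i+1}\|^2/\|e_i\|^2)\to0\quad\text{along }N'.$$

Hence every large $i\in N'$ lies in $N_5$, and by induction so does every large $i\in N_2$. Thus $B_i\to G_*$, and Theorem 3(b) applies.

(c) Let $N_5$ be finite. By A5, every late accepted step is followed by update (8) with $\gamma_i=1$, and all late matrices are positive definite. For large $i$ put $\psi_i=\psi(G_*^{-1/2}B_iG_*^{-1/2})$, so that $\|B_i\|=O(\psi_i)$. For $i\in N_2$, formula (8) and the numbers $\beta$, $\kappa$ are unchanged when we pass to

$$B=G_*^{-1/2}B_iG_*^{-1/2},\qquad s=\frac{G_*^{1/2}s_i}{\|G_*^{1/2}s_i\|},\qquad y=\frac{G_*^{-1/2}y_i}{\|G_*^{1/2}s_i\|}.$$

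Here $\|s\|=1$, and $y=s+O(\|g_i\|)$ by (2). So $b-1$ and $Py$ are $O(\|g_i\|)$, and $\varphi(b)=O(\|g_i\|^2)$. Therefore (11) is an inequality of the form (6).

By Theorem 2, $\psi_i$ is bounded, and hence so is $B_i^{-1}$. Also $\chi\to0$, which forces first $c\to1$ and then $Pu\to0$. Consequently

$$Bs-s=(c-1)s+Pu-\kappa Py\to0.$$

This is (7) along $N_2$, and Theorem 3(b) completes the proof. □

**Remark 4.** Theorem 4 does not need Powell's theorem in its general form, on which [12] bases the global convergence of its other hybrid methods. That form also follows quickly from (4) and (5).

Let $M_i=\max(1,\overline G,\|B_1\|,\dots,\|B_i\|)$ satisfy $\sum1/M_i=\infty$, and let $\Delta_{i+1}\le\Gamma\Delta_i$ with $\Gamma>1$, as in [12]. If $\|g_i\|\ge\varepsilon>0$ for all $i$, then (4) and (5) hold with the same proof. Put

$$p_i=\frac{1+\log(M_i\Delta_i/\nu)}{M_i}>0.$$

The function $t\mapsto(1+\log(t\Delta_{i+1}/\nu))/t$ is nonincreasing for $t\ge M_i$ by (4). Hence $p_{i+1}\le p_i+\log(\Delta_{i+1}/\Delta_i)/M_i$, and summation gives

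$$\log(1/\overline\beta)\sum_{i\notin N_2}\frac1{M_i}\le p_1+\log\Gamma\sum_{i\in N_2}\frac1{M_i}<\infty.$$

This contradicts $\sum1/M_i=\infty$, so $\liminf\|g_i\|=0$.

## 5 Simple hybrid methods for sparse least squares problems

In the space $R^{n\times n}$ with the Frobenius norm, let $\mathcal V_Q=\{X:Xs_i=y_i\}$. Let $\mathcal V_S$ be the symmetric matrices and $\mathcal V_G$ the matrices with the sparsity pattern of $G$. The updates of Toint, Marwil, Powell and Steihaug used in [12] have the form

$$B_{i+1}=\mathcal P_2\mathcal P_1B_i, \tag{12}$$

where $\mathcal P_1$, $\mathcal P_2$ are the orthogonal projections onto $\mathcal V_1$, $\mathcal V_2$. The respective pairs $(\mathcal V_1,\mathcal V_2)$ are

$$(\mathcal V_Q\cap\mathcal V_S\cap\mathcal V_G,\ R^{n\times n}),\quad(\mathcal V_Q\cap\mathcal V_G,\ \mathcal V_S),\quad(\mathcal V_Q\cap\mathcal V_S,\ \mathcal V_G),\quad(\mathcal V_Q,\ \mathcal V_S\cap\mathcal V_G).$$

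In [12], the existence of these updates rests on the inclusion $\tilde G_i\in\mathcal V_1$. Accordingly, we assume that the segments $[x_i,x_{i+1}]$ lie in $\mathcal D$. The next lemma uses the standard geometry of least change updates [6].

**Lemma 2.** *For every $A\in\mathcal V_S\cap\mathcal V_G$, update (12) satisfies*

$$\|B_{i+1}-A\|_F^2+\frac{\|(B_i-A)s_i\|^2}{\|s_i\|^2}\le\|B_i-A\|_F^2+\|\tilde G_i-A\|_F^2.$$

**Proof** Write $\mathcal V_1=\tilde G_i+\mathcal W$, where $\mathcal W$ is a subspace of matrices that annihilate $s_i$. Let $\Pi$ and $\Pi^\perp$ project onto $\mathcal W$ and its orthogonal complement. Then $\mathcal P_1B_i-A=\Pi(B_i-A)+\Pi^\perp(\tilde G_i-A)$, so

$$\|\mathcal P_1B_i-A\|_F^2+\|\Pi^\perp(B_i-A)\|_F^2\le\|B_i-A\|_F^2+\|\tilde G_i-A\|_F^2.$$

The matrix $\Pi^\perp(B_i-A)$ maps $s_i$ to $(B_i-A)s_i$, so its norm is at least $\|(B_i-A)s_i\|/\|s_i\|$. Finally, $\mathcal P_2$ fixes $A$ and does not increase distances. □

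**Description 2.** (Sparse simple hybrid method [11], [12]) Proceed as in Description 1, but use (12) for every $i\in N_2\setminus N_5$.

**Theorem 5.** *Let A1 hold and let the segments $[x_i,x_{i+1}]$ lie in $\mathcal D$. Then the method of Description 2 satisfies $\liminf\|g_i\|=0$. If $x_i\to x_*$ with A3 and A4′, and $\omega_i\to0$, then $e_{i+1}=o(\|e_i\|)$ along the accepted steps. If moreover the inverses $B_i^{-1}$ exist and are bounded for large $i$, the whole sequence converges Q-superlinearly.*

**Proof** (a) Lemma 2 with $A=0$ shows that an update adds at most $\|\tilde G_i\|_F\le\sqrt n\,\overline G$ to $\|B_i\|_F$. The restart matrices are bounded, so Theorem 1 applies.

(b) If $N_5$ is infinite, part (b) of the proof of Theorem 4 applies unchanged.

(c) If $N_5$ is finite, put $\psi_i=1+\|B_i-G_*\|_F^2$, and $\chi_i=\|(B_i-G_*)s_i\|^2/\|s_i\|^2$ for $i\in N_2$. Lemma 2 with $A=G_*$ and (2) give (6). By Theorem 2, (7) holds along $N_2$, and Theorem 3 gives both rate assertions. □

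## 6 Necessity of the additional assumptions

This section is not used in the proofs above. Each example satisfies A1, A3, $x_i\to x_*=0$ and $\omega_i\to0$, violates just one of the four conditions in A4′ and A5, and fails to converge Q-superlinearly. We take $\beta_i=0$, $\underline\sigma=\overline\omega=1/2$, $\underline\rho=1/10$ and any radius rule obeying (T3). Unless stated otherwise, $\gamma_i=1$ and $\underline c\le1/2$.

**Example 1.** (Skipped updates) Let $f(x)=(\sqrt2\,x,\sqrt{2-x^2})$ on $[-1,1]$ and $\underline c=2$. Then $F=1+x^2/2$, $B_1\ge2$ and $N_3=\emptyset$. For small $x_1\ne0$ there are no restarts. All the steps $d_i=-x_i/B_1$ are admissible and accepted, and $x_{i+1}=(1-1/B_1)x_i$ converges only linearly.

The other examples share a construction that produces infinitely many rejected steps, at each of which $\|e_{i+1}\|=\|e_i\|$. Let $x=(\xi_1,\xi_2)$, let $v_1,v_2$ be the coordinate vectors, and put $t_j=\exp(-j^2)$. In each case

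$$F(x)=1+\tfrac12\|x\|^2+o(\|x\|^2),$$

and we choose points $z_j=t_j(v_1+o(1))$, $j\ge j_0$. Let $A_{j_0}$ be $J^TJ$ at $z_{j_0}$, and let $A_{j+1}$ be the update of $A_j$ along $z_{j+1}-z_j$. We shall check two properties:

(i) $A_j$ is bounded and $A_jv_1=v_1+o(1)$ as $j\to\infty$, uniformly in $j_0\le j$.

(ii) $A_jv_2\to0$ for fixed $j_0$.

By (i), the step $z_{j+1}-z_j$ has $\omega=o(1)$, $Q=-(1/2+o(1))t_j^2$ and $\rho=1+o(1)$. The radius on arrival at $z_j$ is $\Delta_1$ or at least $\|z_j-z_{j-1}\|$, and both are much larger than $t_j$. So for large $j_0$ these steps satisfy (T1), are accepted, pass the test defining $N_3$ and cause no restart.

For large $j$, first try $d=t_j(-v_1+(2/\underline\beta)v_2)$ at $z_j$. By (i) and (ii), it too has $\omega=o(1)$ and $Q=-(1/2+o(1))t_j^2$, so it satisfies (T1). It increases $F$ and is rejected. The new radius is at least $2t_j$, which still admits the step to $z_{j+1}$.

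**Example 2.** (Singular matrices) Let $f=(\xi_1,\sqrt{2+\xi_2^2})$ and $z_j=t_jv_1$. Then $A_j=v_1v_1^T$ for all $j$, so (i) and (ii) hold. The updates (12) also leave this matrix unchanged. Hence the last hypothesis of Theorem 5, which is absent from [12, Theorem 21], cannot be deleted either.

**Example 3.** (Scaling) Let $f=(\xi_1,\xi_2,\sqrt2)$, $z_j=t_jv_1$ and $\gamma_i=2$. Then $A_j=\operatorname{diag}(1,2^{j_0-j})$, so (i) and (ii) hold.

**Example 4.** (No Lipschitz condition) Put $\delta_j=(-1)^j/\sqrt j$. Choose a smooth function $h:(0,\infty)\to[-1,1]$ that vanishes for $r\ge1$, equals $\delta_j$ near $t_j$, and satisfies $|h|+r|h'|+r^2|h''|\to0$ as $r\to0$. It suffices to join consecutive values by a fixed smooth step function of $\log r$. Let

$$f=\Big(\xi_1,\ \xi_2,\ \sqrt{2-2\xi_1\xi_2h(\|x\|)}\Big),\qquad F=1+\tfrac12\|x\|^2-\xi_1\xi_2h(\|x\|).$$

Then $f$ is twice continuously differentiable and $G(0)=I$. At $z_j=t_j(1,\delta_j)^T/\sqrt{1+\delta_j^2}$ the gradient is $(1-\delta_j^2)\xi_1v_1$. So the step and the gradient difference are a common multiple of $(1,\tau_j)^T$ and $a_jv_1$, where $\tau_j=\delta_j(1+o(1))$ and $a_j=1+o(1)$.

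Put $w_j=(-\tau_j,1)^T$ and $q_j=w_j^TA_j^{-1}w_j$. In two dimensions, (8) gives

$$A_{j+1}=a_jv_1v_1^T+\frac{w_jw_j^T}{q_j},\qquad A_{j+1}^{-1}=q_jv_2v_2^T+\frac{(1,\tau_j)^T(1,\tau_j)}{a_j}.$$

Hence $q_{j+1}=q_j+(\tau_j-\tau_{j+1})^2/a_j$. The sequence $q_j$ starts at $1+o(1)$, because $A_{j_0}=I+o(1)$. Its increments are asymptotic to $4/j$, so it increases to infinity. This proves (i) and (ii).

## References

[1] M. Al-Baali, R. Fletcher: Variational methods for non-linear least-squares. J. Oper. Res. Soc. 36 (1985) 405–421.

[2] N. T. An: Secant acceleration of DC iterations. arXiv:2612.00895, 2026.

[3] R. H. Byrd, D. C. Liu, J. Nocedal: On the behavior of Broyden's class of quasi-Newton methods. SIAM J. Optim. 2 (1992) 533–557.

[4] R. H. Byrd, J. Nocedal: A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. SIAM J. Numer. Anal. 26 (1989) 727–739.

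[5] J. E. Dennis, J. J. Moré: A characterization of superlinear convergence and its application to quasi-Newton methods. Math. Comp. 28 (1974) 549–560.

[6] J. E. Dennis, R. B. Schnabel: Least change secant updates for quasi-Newton methods. SIAM Review 21 (1979) 443–459.

[7] Y. Diouane, M. L. Habiboullah, D. Orban: Complexity of trust-region methods in the presence of unbounded Hessian approximations. arXiv:2408.06243, 2024.

[8] R. Fletcher, C. Xu: Hybrid methods for nonlinear least squares. IMA J. Numer. Anal. 7 (1987) 371–389.

[9] A. Griewank, Ph. L. Toint: Local convergence analysis for partitioned quasi-Newton updates. Numer. Math. 39 (1982) 429–448.

[10] G. Leconte, D. Orban: Complexity of trust-region methods with potentially unbounded Hessian approximations for smooth and nonsmooth optimization. arXiv:2312.15151.

[11] L. Lukšan: Hybrid methods for large sparse nonlinear least squares. J. Optim. Theory Appl. 89 (1996) 575–595.

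[12] L. Lukšan, C. Matonoha, J. Vlček: Hybrid methods for nonlinear least squares problems. Technical Report V-1246, Institute of Computer Science, Czech Academy of Sciences, Prague, 2019.

[13] M. J. D. Powell: Convergence properties of a class of minimization algorithms. In: Nonlinear Programming 2, Academic Press, New York, 1975, 1–27.

[14] M. J. D. Powell: On the global convergence of trust region algorithms for unconstrained minimization. Math. Programming 29 (1984) 297–303.

[15] A. Rodomanov, Yu. Nesterov: New results on superlinear convergence of classical quasi-Newton methods. J. Optim. Theory Appl. 188 (2021) 744–769.

[16] Optimal curvature pairs for BFGS: global superlinear and doubly exponential convergence. Preprint, arXiv:2612.45875.
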